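# Integrated Ad Auctions with Many Advertisers Need Neither Lotteries nor Bayesian Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that mixes ads with organic items must meet targets on revenue, sales and ad load. Its design problem is convex if lotteries and Bayesian incentives are allowed, but it would rather run a deterministic auction in which truthful bidding is dominant. With two bidders, these requirements together are known to be restrictive. We prove that they cost nothing once the number of advertisers passes a threshold depending only on the number of ads shown. Suppose that values are independent, with continuous, strictly increasing distribution functions on bounded intervals. Suppose also that $n$ advertisers are interchangeable on the page and at most $K$ of them are displayed. If $n\ge 2\cdot10^6K^5$, then for every randomized Bayesian incentive compatible mechanism there is a deterministic dominant-strategy mechanism with exactly the same interim clicks, interim payments and distribution of layouts. The layout rules are arbitrary. When there are no layout rules, $n\ge200K$ suffices to preserve interim clicks, interim payments and the expected exposure of every organic item. Both results are existence theorems.

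**Keywords:** E-Commerce Platforms · Ad Auctions · Deterministic Mechanisms.

## 1 Introduction

A result page on an e-commerce platform earns advertising revenue and generates merchandise volume (GMV). Li, Qi, Wang and Yu [14] introduced the *integrated ad system* (IAS) to study the two together. They maximize revenue subject to a lower bound on expected GMV, possibly with limits on the number and spacing of ads. Their method relaxes the allocation to a lottery and then argues that a Lagrangian ranking gives an integral solution.

That argument concerns regular distributions and one constraint. Ironing creates ties with positive probability, and exposure guarantees may require breaking them in exact proportions. Other goals, such as giving low bidders some traffic, call for lotteries directly.

Two general theorems address this difficulty. Bayesian incentive compatibility (BIC) can be strengthened to dominant-strategy incentive compatibility (DSIC) if lotteries are allowed [9,16]. Lotteries can be removed, for atomless types, if only BIC is required [5]. However, the two theorems cannot in general be applied together [15,19]. The bids contain plenty of randomness, but an advertiser who supplies a coin must not be able to gain from it. Does this conflict survive on a page with many candidates and few ads? We show that it disappears entirely at a finite market size.

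### 1.1 Our Contribution

- **Equivalence.** Under Assumption 1, with $n\ge2\cdot10^6K^5$ interchangeable advertisers of whom at most $K$ are shown, every BIC mechanism has an exact deterministic DSIC equivalent (Theorem 1). Distributions may differ and may be irregular. The threshold does not depend on the distributions, the exposures or the layout rules.
- **Techniques.** We select advertisers who will not be shown, in a way that no remaining advertiser can influence, and use their bids as coins. The main task is to do this without changing any interim allocation. We approximate a mechanism by a race of exponential clocks, and construct exchanges of ad positions that cancel type by type (Lemma 5).
- **Extensions.** Theorem 1 covers the budget and sparsity rules of [14], with any constraints on interim quantities (Corollary 1). For the IAS without layout rules, which includes position and multi-unit auctions, $200K$ advertisers suffice if only the expected exposures of organic items must be kept (Theorem 2).
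- **Limitations.** The constants are large, and we give no efficient algorithm. The general threshold must exceed $K$ (Proposition 1).

### 1.2 Related Work

**Equivalence of mechanisms.** Manelli and Vincent [16] proved BIC–DSIC equivalence for single-item auctions. Gershkov et al. [9] extended it to linear social choice. Chen et al. [5] proved the equivalence of stochastic and deterministic BIC mechanisms. The closest works on both requirements are negative. Yang and Yang [19] prove an anti-equivalence theorem for two agents and two alternatives. Liu et al. [15] give a deterministic version of Border's theorem for two bidders, and an interim allocation that no deterministic DSIC auction implements. Diakonikolas et al. [6] study the complexity of deterministic trade-offs. We know of no earlier exact equivalence of our kind for several slots.

**Reduced forms and derandomization.** Border's inequalities [2] extend to polymatroids [4], but face complexity barriers in more general settings [11]. The sparsity rules of [14] are not polymatroidal (Appendix A), and our proof of Theorem 1 uses no such inequalities. Lemma 2 is a standard separation and ironing argument [3,10,18]. Lemma 3 is related to the winner-selecting dice of [7]. Other bids serve as coins in [1], and our eliminations resemble deferred-acceptance auctions [17]. The cyclic rule in Section 3.2 adapts a pattern from impartial allocation [12,13].

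**Organization.** Section 2 gives the model and Section 3 proves the main theorem. Section 4 contains the extensions, and Section 5 lists open problems.

## 2 Notations and Preliminaries

### 2.1 Integrated Ad System

There is a set $A$ of $n$ advertisers, and a finite, possibly empty, set $B$ of further advertisers. The platform has a finite set of permitted *layouts*. A layout $\pi$ specifies the placement of organic items, the exposures of the members of $B$, and $K$ ad positions with exposures
$$\beta^\pi_1\ge\dots\ge\beta^\pi_K\ge0.$$
An unused position has exposure zero. Thus $K$ bounds the number of ads from $A$, and the page may be longer.

An *outcome* is a layout together with a list of $K$ distinct members of $A$, one for each position. Every list is permitted, which is what *interchangeable* means. Unlisted members of $A$ have exposure zero.

Advertiser $i$ has a known quality factor $w_i>0$ and a private value $v_i$ per click. With exposure $x_i$, her utility is $v_iw_ix_i$ minus her payment.

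**Assumption 1.** The values are independent. The distribution function $F_i$ of $v_i$ is continuous and strictly increasing on $[0,u_i]$, with $F_i(0)=0$ and $F_i(u_i)=1$.

We work with the uniform quantiles $q_i=F_i(v_i)$, which we call *types*.

### 2.2 Mechanism Design

A *rule* maps type profiles to lotteries over outcomes. It is *monotone* if each expected exposure $x_i(q)$ is nondecreasing in $q_i$. It is *monotone almost everywhere* if $x_i(q)\le x_i(q_i',q_{-i})$ for every $i$ and almost every $(q,q_i')$ with $q_i<q_i'$.

The *reduced form* of a rule consists of the interim exposures $X_i(q_i)=\mathbb E[x_i\mid q_i]$ and the probability of each layout.

**Definition 1.** Two mechanisms are *equivalent* if they have the same layout probabilities, and give almost every type the same interim exposure and interim payment.

**Lemma 1.** A BIC mechanism has nondecreasing interim exposures. If a deterministic rule that is monotone almost everywhere has the same reduced form, then an equivalent deterministic DSIC mechanism exists. It is ex post individually rational if the original is interim individually rational.

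*Proof.* The first claim is Myerson's [18]. Let $f$ be the deterministic rule. For each advertiser, choose an independent uniform point in each dyadic interval of length $2^{-k}$. Let $f_k$ round all types to these points and apply $f$. Almost surely $f_k$ is monotone everywhere, and the expected measure of $\{f_k\ne f\}$ tends to zero. Choose realizations and a subsequence converging to $f$ almost everywhere. Their pointwise limit along a free ultrafilter is monotone everywhere and equals $f$ almost everywhere.

Use this rule, and charge
$$w_i\Big(v_ix_i(v)-\int_0^{v_i}x_i(s,v_{-i})\,ds\Big)-U_i,$$
where $U_i$ is the original interim utility of value zero. The remaining claims follow from the payment identity [18]. ∎

### 2.3 Core Problem

By Lemma 1, we must realize every feasible reduced form with nondecreasing interim exposures by a deterministic rule that is monotone almost everywhere.

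## 3 Deterministic Mechanisms for the IAS

### 3.1 Score Rules and Clock Rules

We need to describe what remains after some advertisers have been eliminated. A *role* is an advertiser together with an upper interval of her types. A *market* has finitely many weighted *states*. Each state gives one role to every member of $B$ and to at least $K$ members of $A$. Only these participants may be listed. Profiles in a state are measured by its weight times Lebesgue measure on the product of their intervals.

A reduced form $y$ for a market records the total measure $P(\pi)$ of each layout. For each role $r$, it also records the exposure $Y_r(q)$ of type $q$, integrated over states and other types. Call $y$ *admissible* if some rule realizes it and all $Y_r$ are nondecreasing. Write
$$\langle(z,c),y\rangle=\sum_r\int z_rY_r+\sum_\pi c_\pi P(\pi).$$

A *score rule* has nondecreasing functions $z_r$ and constants $c_\pi$. It chooses an outcome maximizing $c_\pi+\sum_r z_r(q_r)x_r$, with ties broken in a fixed order. It is deterministic and monotone.

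A *grid* divides $(0,1]$ into finitely many equal intervals, each open on the left. A grid reduced form or grid score rule uses functions constant on these intervals, and roles whose endpoints lie on the grid.

**Lemma 2.** Every admissible reduced form lies in the $L^1$-closed convex hull of the reduced forms of score rules. An admissible grid reduced form is realized by a finite mixture of grid score rules.

*Proof.* Take bounded functions $z_r$ and constants $c_\pi$. Ironing [18] gives nondecreasing $\bar z_r$ with $\int z_rY\le\int\bar z_rY$ for every bounded nondecreasing $Y$. Equality holds if $Y$ is a function of $\bar z_r$. The reduced form $y^*$ of the score rule $(\bar z,c)$ therefore satisfies
$$\langle(z,c),y^*\rangle=\langle(\bar z,c),y^*\rangle\ge\langle(\bar z,c),y\rangle\ge\langle(z,c),y\rangle.$$
The separation theorem proves the first claim. The same argument applies to grid functions, for which there are only finitely many distinct rules. ∎

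A *clock rule* has positive nondecreasing grid functions $\lambda_r$, called *rates*. Each participant arrives at an independent exponential time $\tau_r$ with rate $\lambda_r(q_r)$. The rule maximizes
$$c_\pi+\zeta_\pi-\sum_r x_r\log\tau_r,\tag{1}$$
where the $\zeta_\pi$ are independent standard normal variables. It lists the first $K$ arrivals from $A$, in order. The layout depends on $A$ only through these $K$ arrival times.

**Lemma 3.** Every admissible grid reduced form $y$ is a limit of reduced forms of clock rules.

*Proof.* Let $\Psi(z,c)$ be the expected maximum of (1), integrated over the market, when $\lambda=e^z$. The maximizing layout and exposures are almost surely unique. Hence $\Psi$ is convex and differentiable, and its gradient is the reduced form. Using a rule that realizes $y$ shows that $\Psi-\langle\cdot,y\rangle$ is bounded below.

For $\kappa>0$, minimize $\Psi-\langle\cdot,y\rangle+\frac\kappa2\|\cdot\|^2$ over all $c$ and all nondecreasing grid $z$. At the minimizer, $\kappa\|(z,c)\|^2$ is bounded independently of $\kappa$. Let $y^\kappa$ be its reduced form, and let $g=y^\kappa-y+\kappa(z,c)$ be the gradient of the objective.

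On an interval where $z_r$ is constant, $Y_r^\kappa$ is constant, so $-g_r$ is nondecreasing there. Thus $-g$ is a feasible direction, which forces $g=0$. Consequently $y^\kappa\to y$ as $\kappa\to0$. ∎

### 3.2 One Elimination Step

A *floor* is a vector $a\in[0,1]^A$. Advertiser $i\in A$ is *out* if $q_i\le a_i$. Let $\Omega(a)$ be the set of profiles with at most one advertiser out. It is a market whose state says who is out. Waiting for a second elimination will leave us a spare random number in Section 3.3.

**Definition 2.** A *step* from $a$ has a *committee* of three disjoint ordered blocks in $A$, each of size $b$. It also has a floor $\theta\ge a$, with $\theta\ne a$, that equals $a$ outside the committee.

1. A committee member is *low* if $a_i<q_i\le\theta_i$. Dividing this interval into $2b$ equal parts gives her a *label* in $\{0,1\}\times\{1,\dots,b\}$.
2. The *signal* of a block is the label of its first low member, if it has one.
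3. Block $h$ is *open* if blocks $h+1$ and $h+2$, modulo 3, have signals $(0,k)$ and $(1,k')$ for some $k,k'$. Its $k$th member is then *favored*.
4. A favored advertiser who is not out *survives*, with interval $(a_i,1]$. Any other $i\in A$ survives if $q_i>\theta_i$, with interval $(\theta_i,1]$. Members of $B$ always survive.

Two open blocks would require opposite bits from the third. So at most one advertiser is favored, and her own type cannot change this. This gives the following property.

> **Stability.** Moving the survivors within their intervals changes neither the set of survivors nor their intervals.

A step therefore makes $\Omega(a)$ a finer market, in which a committee member has a favored and an unfavored role. Nobody is favored on $\Omega(\theta)$, which is a union of states of this market. All other states have at least two nonsurvivors.

A step *carries* a reduced form $y$ on $\Omega(a)$ if a finite mixture of grid score rules for the finer market realizes $y$, after each advertiser's two roles are added.

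**Choosing the step.** Set
$$b=3K+3,\quad C=64b(K+1)(2K+1),\quad \varepsilon=\frac1{16KC},\quad m=\frac4\varepsilon.$$
Then $(4K+7)m+1\le2\cdot10^6K^5$. Assume $n\ge2\cdot10^6K^5$. Fix a grid floor $a$ with at most one coordinate equal to 1, and a clock rule on $\Omega(a)$.

Form $4K+7$ disjoint groups of $m$ advertisers with $a_j<1$. With $q_j$ uniform on $(a_j,1]$, put
$$\phi_j(t)=\Pr[\tau_j>t],\qquad \phi_G(t)=\prod_{j\in G}\phi_j(t).$$
Let $t_G$ maximize $t\phi_G(t)$, and let $G_0$ be a group with the largest $t_G$. We may assume $t_{G_0}=1$, since a change of time unit can be absorbed into the constants $c_\pi$.

The first-order condition is $\sum_{j\in G_0}\mathbb E[\lambda_j\mid\tau_j>1]=1$. At least $m/2\ge3b$ of these terms are at most $2/m$. Take $3b$ of the corresponding advertisers as the committee. Choose $\theta$ so that a member is low exactly when her rate is at most $\varepsilon$. Markov's inequality gives
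$$\Pr[j\text{ is low}\mid\tau_j>t]\ge\tfrac12\tag{2}$$
for $t=1$, and hence for all $t\ge1$. In particular, $\theta\ne a$.

Call a committee member *slow* if her rate is at most $4\varepsilon$. All other participants from $A$ are *ordinary*.

In the rest of this subsection we draw labels uniformly and independently of types. This changes no state weight of the finer market, so it does not affect what the step carries.

**The main estimate.** Fix a participating committee member $i$ and the identity of the advertiser who is out, if any. Remove both from the race. Optionally remove one more advertiser $\ell\in A$, whose type is ordinary. For the remaining members of $A$, use the following notation.

| Symbol | Meaning |
|---|---|
| $\sigma_k$ | time of the $k$th arrival, with $\sigma_0=0$ |
| $\rho$ | time of the $2K$th ordinary arrival |
| $x(t)$ | exposure of one additional advertiser arriving at time $t$ |
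| $\mathsf F$ | indicator that $i$ is favored |

By (1), $x(t)$ is nonincreasing. It vanishes for $t>\sigma_K$, and $\sigma_K\le\rho$.

**Lemma 4.** Let $h(t,\sigma_1,\dots,\sigma_K)\ge0$ be bounded and nonincreasing in every argument, and put $I=\int_0^\infty h\,x(t)\,dt$. Then
$$\mathbb E[\rho I]\le C\,\mathbb E[\mathsf F I].$$

*Proof.* Let $\mathcal H$ record the names and times of the first $K$ arrivals and of the first $2K$ ordinary arrivals, together with $\zeta$ and the clocks of $B$. It determines $I$ and $\rho$. Advertisers not named in $\mathcal H$ remain independent, each conditioned on
$$Q_j=\{\tau_j>\sigma_K\}\cap\{j\text{ is slow or }\tau_j>\rho\}.$$
Put $\bar\rho=\min(\rho,1)$. For an unnamed committee member $j$, we claim
$$\Pr[j\text{ is low}\mid Q_j]\ge\frac{\phi_j(1)}{4\phi_j(\bar\rho)}.$$
If $\sigma_K\ge1$, this follows from (2), because $Q_j$ removes only non-low types from $\{\tau_j>\sigma_K\}$. Otherwise (2) gives $\Pr[j\text{ is low},Q_j]\ge\phi_j(1)/2$, while
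$$\Pr[Q_j]\le\Pr[j\text{ is slow or }\tau_j>\bar\rho]\le e^{4\varepsilon}\phi_j(\bar\rho)\le2\phi_j(\bar\rho).$$

Since $b=3K+3$, each of the two blocks not containing $i$ has an unnamed member in the race. Two such members are both low with probability at least
$$\frac{\phi_{G_0}(1)}{16\,\phi_{G_0}(\bar\rho)}\ge\frac{\bar\rho}{16},$$
by the definition of $t_{G_0}$. The labels then favor $i$ with probability $1/(4b)$. Hence
$$\mathbb E[\mathsf F\mid\mathcal H]\ge\frac{\min(\rho,1)}{64b}.\tag{3}$$

To handle $\rho>1$, arrange the other groups in $2K+3$ disjoint pairs. Their members are all ordinary. At least one pair therefore has no removed member and no arrival by time $\rho$.

Fix a pair $\Gamma=G'\cup G''$ with no removed member, where $s=t_{G'}\le t_{G''}\le1$. Condition on everything outside $\Gamma$, which fixes $\mathsf F$. Let $u$, $x_0$ and $I_0$ be the values of $\rho$, $x$ and $I$ when $\Gamma$ is deleted. The pair has no arrival by $\rho$ exactly when it has none by $u$, and then $\rho=u$ and $I=I_0$. Suppose $u>1$. The definitions of $t_{G'}$ and $t_{G''}$ give
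$$\phi_\Gamma(u)\le\frac{s}{u^2}\,\phi_\Gamma(s).\tag{4}$$

Consider any realization in which $\Gamma$ has no arrival by $s$. We claim that
$$x(ts/u)\ge x_0(t)/K\qquad(t<u).\tag{5}$$
Compare two races. In the first, the additional advertiser arrives at $t$ and each $j\in\Gamma$ arrives at $\max(\tau_j,u)$. Her exposure is then $x_0(t)$. In the second, she arrives at $ts/u$ and each $j\in\Gamma$ arrives at $\tau_j$.

Her score rises by $\log(u/s)$. Each score in $\Gamma$ rises by an amount between zero and $\log(u/s)$. Adding the two optimality inequalities for (1) shows that $x_0(t)$ is at most the total exposure of her and $\Gamma$ in the second race. There she precedes all of $\Gamma$, so this total is at most $Kx(ts/u)$. This proves (5).

The monotonicity of $h$ now gives $I\ge sI_0/(Ku)$ on an event of probability $\phi_\Gamma(s)$. With (4),
$$u\,\phi_\Gamma(u)\,I_0\le K\,\mathbb E[I\mid\text{everything outside }\Gamma].$$
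Multiplying by $\mathsf F$, integrating and summing over the pairs yields
$$\mathbb E[\mathsf F\rho I;\rho>1]\le K(2K+3)\,\mathbb E[\mathsf FI].$$
Together with (3), this gives $\mathbb E[\rho I]\le64b\,(1+K(2K+3))\,\mathbb E[\mathsf FI]=C\,\mathbb E[\mathsf FI]$. ∎

**Lemma 5.** Let $n\ge2\cdot10^6K^5$, and let $a$ be a grid floor with at most one coordinate equal to 1. Every admissible grid reduced form on $\Omega(a)$ is carried by a step to a grid floor.

*Proof.* There are finitely many such steps, and each carries a closed set. By Lemma 3, it suffices to treat a clock rule. We use the step chosen above.

We run the clock rule, keep its layout, and change who occupies the ad positions. Below, $\mathbb E$ also includes the weighted sum over who is out. Lemma 4 remains valid under this sum.

*The amount to move.* For a committee member $i$, write $Y_i=Y^F+Y^U$ according to whether she is favored or unfavored. Both parts are nondecreasing. Put $L=Y_i(\theta_i)$ and
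$$Z^F=\max\{Y^F,\min(Y_i,L)\},\qquad Z^U=\min\{Y^U,(Y_i-L)^+\}.$$
These are nondecreasing grid functions with sum $Y_i$, and $Z^U$ vanishes on low types. We will move exposure $d=Y^U-Z^U$ from the unfavored role to the favored role, type by type.

*Giving up positions.* An unfavored listed committee member gives up her position with a probability defined as follows.

If she is low, the probability is 1. If she is slow but not low, it is $d/Y^U$, with $0/0=0$. If she is ordinary with $d=0$, it is zero.

Otherwise her rate is $\lambda>4\varepsilon$, and $d=L-Y^F>0$. We use the probability
$$\alpha\,\frac{2\varepsilon}{\lambda}\,e^{-\lambda(\tau_{(K)}-\tau_i)}\le\frac12,\tag{6}$$
where $\tau_{(K)}$ is the $K$th arrival time in the full race. We must find $\alpha\in[0,1]$ for which she gives up exactly $d$.

Write $t^+=\max(t,\sigma_{K-1})$. If she used (6) with $\alpha=1$ whether favored or not, she would give up
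$$V=2\varepsilon\,\mathbb E\int e^{-\lambda t^+}x(t)\,dt.$$
Let $h=\min(\lambda,1/\sigma_K)$. Whenever $x(t)>0$, we have $1-e^{-\lambda t^+}\le\rho h$. Since $x$ is nonincreasing and vanishes after $\sigma_K$,
$$\int h\,x(t)\,dt\le\lambda\int_0^{1/\lambda}x(t)\,dt\le e\int\lambda e^{-\lambda t}x(t)\,dt.$$
Also $L\le\varepsilon\,\mathbb E\int x(t)\,dt$. Lemma 4 therefore gives
$$L-V/2\le\varepsilon\,\mathbb E\Big[\rho\int h\,x(t)\,dt\Big]\le e\,\varepsilon C\,Y^F\le L/2.$$
Thus $V\ge L$. At most $Y^F$ of this amount arises while she is favored, so a suitable $\alpha$ exists.

*Substitutes.* Give the vacated positions, in order, to the earliest unlisted arrivals who are ordinary and not favored. For fixed types of $i$ and an ordinary $\ell$, let $\Delta$ be the expected exposure passed from $i$ to $\ell$. Let $R$ be the expected exposure of $\ell$, under the clock rule, on the event that $i$ is favored and unlisted. In the race without $i$ and $\ell$,
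$$R=\lambda_\ell\,\mathbb E\Big[\mathsf F\int e^{-\lambda_\ell t-\lambda_it^+}x(t)\,dt\Big].$$
We claim that
$$\Delta\le R/(2K).\tag{7}$$

Suppose that $i$ arrives at $t$ and $\ell$ replaces her. The other ordinary arrivals before $\ell$ consist of at most $K-1$ listed advertisers, $K-1$ substitutes and one favored advertiser. Hence $t<\tau_\ell<\rho$, an event of conditional probability at most $\lambda_\ell e^{-\lambda_\ell t}\rho$.

If $i$ is ordinary, (6) and Lemma 4 give
$$\Delta\le2\varepsilon\lambda_\ell\,\mathbb E\Big[\rho\int e^{-\lambda_\ell t-\lambda_it^+}x(t)\,dt\Big]\le2\varepsilon CR.$$
If $i$ is slow, define $R_0$ like $R$ but without the factor $e^{-\lambda_it^+}$. Both $\Delta$ and $R_0-R$ are at most
$$4\varepsilon\lambda_\ell\,\mathbb E\Big[\rho\int e^{-\lambda_\ell t}x(t)\,dt\Big]\le4\varepsilon CR_0.$$
So $R_0\le2R$ and $\Delta\le8\varepsilon CR$. Both cases give (7).

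*Taking positions back.* A participant $i$ who is favored and unlisted selects one of the $K$ positions uniformly. The position is *available* if its original holder $\ell$ is ordinary and has kept it. By (6), for each pair of types the expected available exposure is at least $R/(2K)$. By (7), we can let $i$ take an available position with a probability, depending on the two advertisers and their types, that returns exactly $\Delta$.

Each substitute now loses exactly what she gained, type by type, and both changes occur in her unfavored role. The two roles of each committee member receive $Z^F$ and $Z^U$. Everything else in the reduced form is unchanged, and only survivors are listed. We have an admissible grid reduced form for the finer market, and Lemma 2 completes the proof. ∎

### 3.3 From Steps to a Deterministic Mechanism

**Lemma 6.** In a market with one state, every admissible reduced form is the average reduced form of deterministic, almost everywhere monotone rules indexed by a uniform number. These rules can be chosen jointly measurably in the reduced form, the number and the profile.

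*Proof.* Under a score rule, the set of profiles where one given outcome beats another is increasing or decreasing in each coordinate. Indicators of such sets form a relatively compact family in $L^1$. So the closure $\mathcal D$ of the score rules is compact. Its members are deterministic and monotone almost everywhere.

The map from probability measures on $\mathcal D$ to their average reduced forms is continuous. Its image is compact and convex, and contains every admissible form by Lemma 2. A continuous surjection between compact metric spaces has a Borel right inverse. A probability kernel on a compact metric space can be sampled measurably from a uniform number. Finally, a measurable family of $L^1$ functions has a jointly measurable version. (See [8] for these standard facts.) ∎

**Theorem 1.** Under Assumption 1, let $n\ge2\cdot10^6K^5$. For every set of layouts as in Section 2.1, every randomized BIC mechanism is equivalent to a deterministic DSIC mechanism. The latter is ex post individually rational if the former is interim individually rational.

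*Proof.* We first treat grids, then pass to a limit, and finally remove the randomness.

*Grids.* Average the given reduced form over the grid of mesh $2^{-k}$. The result is admissible, since types can be resampled within grid intervals.

Start at the floor $0$ and apply Lemma 5. Keep the resulting rule on $\Omega(a)\setminus\Omega(\theta)$. Its restriction to $\Omega(\theta)$ has an admissible grid reduced form, to which we apply the lemma again. After finitely many steps, two coordinates of the floor equal 1 and no profile remains.

We obtain a rule $x^k$ with the averaged reduced form. Each profile is settled at one step, and only survivors of that step are listed. By stability, a survivor who raises her type remains in the same state of the same step. Hence $x^k$ is monotone.

*The limit.* Join successive floors by segments, and continue to $(1,\dots,1)$. Parametrize this path as $a^k(t)$, where $t=\sum_i a_i^k(t)\in[0,n]$. Let $T^k$ contain the parameters of the floors and of the whole final segment. The gaps of $T^k$ are exactly the steps.

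Along a subsequence, $a^k$ converges uniformly to a continuous nondecreasing path $a$, and $T^k$ converges in Hausdorff distance to a closed set $T$. Every gap $(s,t)$ of $T$ is a limit of gaps of $T^k$. By a diagonal argument, their blocks are eventually constant. Each gap thus defines a step from $a(s)$ to $a(t)$.

Advertiser $i\in A$ is *crossed* at the first time when $a_i(t)\ge q_i$. This time is strictly increasing in $q_i$. For almost every profile, the crossing times are therefore distinct and avoid $0$, $n$ and all gap endpoints. Almost everywhere, they are also the limits of the crossing times for $a^k$. Let $e$ be the second crossing time. Define survivors as follows.

- If $e$ lies in a gap, use the survivors and intervals of its step.
- If $e\in T$, everyone survives except the first two advertisers crossed. A survivor $i\in A$ has interval $(a_i(e),1]$.

Stability holds in both cases. For almost every profile, these are also the survivors of $x^k$ for all large $k$. In the first case, this follows from convergence of the floors and the label boundaries. In the second, $T$ accumulates at $e$ from both sides, so the step of $x^k$ that settles the profile shrinks to $e$. Eventually that step has one advertiser out, one low and none favored.

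Take a weak-$*$ limit $x$ of a subsequence of the rules $x^k$, viewed as vectors of outcome probabilities. It has the original reduced form. Almost everywhere, it is monotone and lists only survivors.

*Removing the randomness.* We assign to almost every profile a *cell* and a uniform number $\xi$.

If $e$ lies in a gap, the cell records the gap, the survivors and their intervals. It is the product of these intervals with a set of nonsurvivor types. There are countably many such cells. In each one of positive measure the nonsurvivor types are atomless, so some measurable function $\xi$ of them is uniform.

If $e\in T$, let $j$ and $j'$ be the first and second advertisers crossed. The cell records $j$, $j'$ and $q_{j'}$. Put $\xi=q_j/a_j(e)$.

Conditional on the cell, $\xi$ and the survivors' types are independent and uniform on their intervals. The conditional reduced form of $x$ is admissible for almost every cell. Rescale the intervals to $(0,1]$ and apply Lemma 6 with the number $\xi$.

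The resulting rule is deterministic and has the original reduced form. A nonsurvivor has exposure zero. A survivor who raises her type changes neither the cell nor $\xi$. So the rule is monotone almost everywhere, and Lemma 1 finishes the proof. ∎

## 4 Extensions

### 4.1 Constrained Problems, Sparsity and Ad Formats

A budget on ads and the row and column sparsity rules of [14] only restrict the set of layouts. Our model also lets exposures depend on the whole pattern of ads and organic items.

**Corollary 1.** Under the assumptions of Theorem 1, consider any objective and constraints determined by interim exposures, interim payments and layout probabilities, up to null sets of types. Every value attained by a randomized BIC mechanism is attained by a deterministic DSIC mechanism. The same holds if there are $d$ ad formats, advertisers are interchangeable within each format, at most $K$ ads are shown, and there are at least $2\cdot10^6dK^5$ advertisers.

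*Proof.* The first claim is immediate from Theorem 1. For the second, let $A$ be the largest format and put everyone else in $B$. ∎

Expected revenue, GMV, welfare, individual exposure guarantees and the distribution of the ad load are all quantities of this kind.

### 4.2 The Size of the Threshold

In the *unrestricted IAS*, $B$ is empty and there are $K$ slots with exposures $\beta_1\ge\dots\ge\beta_K\ge0$. Any $K$ distinct ads or organic items may fill them.

**Theorem 2.** In the unrestricted IAS, under Assumption 1, let $n\ge200K$. For every randomized BIC mechanism, some deterministic DSIC mechanism gives almost every type the same interim exposure and payment, and gives every organic item the same expected exposure.

The proof is in Appendix B. For general layouts, the threshold must grow with $K$.

**Proposition 1.** For every $K$, the conclusion of Theorem 1 can fail when $n=K$.

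*Proof.* Allow two layouts, one giving every advertiser exposure 1 and one giving exposure 0. Choose between them by a fair coin and charge nothing. In a monotone rule with constant interim exposures, $x_i$ is almost everywhere independent of $q_i$. Here all $x_i$ coincide, so they are constant. In a deterministic rule this constant cannot be $1/2$. ∎

## 5 Conclusion

With independent continuous values and enough interchangeable advertisers, a platform can optimize over randomized Bayesian mechanisms and still implement its choice deterministically in dominant strategies. Three questions remain open.

- The best general threshold lies between $K+1$ and $O(K^5)$. Is it linear?
- Does a threshold independent of $K$ suffice for the unrestricted IAS?
- Can the equivalent mechanism be computed efficiently from a grid reduced form?

## Appendix

### A An Example on Sparsity

Take four slots with strictly decreasing exposures close to 1. Allow at most one ad in each row of two slots, or alternatively in any two consecutive slots. Consider two particular organic items and two ads, with further organic items available.

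The exposure of the two organic items is maximized only by giving them slots 1 and 2. This prevents showing both ads. No arrangement therefore maximizes the exposure of the pair and of all four items at once, as a polymatroid would allow.

Now give the two organic items scores slightly above 1, the ads score 1, and all other items score 0. The greedy rules proposed for these systems in [14] obtain about 3, whereas the optimum is about 4. Our results do not use those rules.

### B Proof of Theorem 2

In this appendix, a reduced form records the total exposure $Y_o$ of each organic item in place of the layout probabilities. Lemma 2 holds with a constant score for each organic item. It suffices to prove Lemma 5 for such forms, with $b=1$. The proof of Theorem 1 then applies unchanged.

Fix a floor $a$ and an admissible grid form $y$. If some $Y_i$ vanishes on its first grid interval, raise only $a_i$ through that interval. This step carries $y$ by Lemma 2. So assume that all $Y_i$ are positive.

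If some $a_i=1$, delete that advertiser and treat the others as never out. Rescale each $(a_i,1]$ to $(0,1]$, and let $\kappa_i\ge0$ be the rescaled length of the types that are out.

**Cuts.** A *cut* $v$ has a coordinate $v_i\in[0,1]$ for each advertiser and $v_o\in\{0,1\}$ for each organic item. An advertiser is *above* if $q_i>v_i$, and *below* if $0<q_i\le v_i$. An organic item is above if $v_o=0$. Let $N_v$ count the items above. Put $\beta_k=0$ for $k>K$, and define
$$\psi(N)=\sum_{k>N}\beta_k,\qquad \Phi(v)=\int_{\Omega(a)}\psi(N_v),$$
$$H_i(v)=\int_0^{v_i}Y_i,\qquad H(v)=\sum_iH_i(v)+\sum_ov_oY_o.$$
Feasibility gives $H\ge\Phi$.

For a triple $T$ of advertisers, let $H_T=\sum_{i\in T}H_i$ and $[v]=\prod_{i\in T}v_i$. Let $G(v)$ and $p(v)$ be the integrals of $\psi(N_v)$ and $\beta_{N_v+1}$ with $T$ deleted, still allowing at most one advertiser out. Then $G\le Kp$.

Let $\mu$ be the minimum of $H_T(v)/[v]$. The ratio tends to infinity as a coordinate tends to zero, and is monotone in each coordinate on each grid interval. So it has a grid minimizer $\theta$. Left derivatives give
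$$Y_i(\theta_i)\le\mu\theta_j\theta_k\qquad(T=\{i,j,k\}).$$
Suppose, for a contradiction, that none of the steps $(T,\theta)$ carries $y$.

**Claim 1.** For every $T$ there is a cut $v=v^T$, with positive advertiser coordinates, such that
$$G(v)<4K\mu,\qquad H(v)-\Phi(v)<\min\{H_T(v),3\mu[v]\}.\tag{8}$$

*Proof.* Take grid weights $z$ that strictly separate $y$ from the carried forms. Total exposure is fixed, so we may assume $z\ge0$. Iron $z$ separately for each role.

For $i\in T$, split $Y_i$ into $Y_i^-=\min(Y_i,Y_i(\theta_i))$ and the nondecreasing remainder. Assign these to the favored and unfavored roles respectively. As in Lemma 2, their ironed value, together with that of the other items, exceeds the value of the score rule. Both values are integrals over score levels, so the same strict inequality holds at some level $\eta$.

At this level, let $v$ be the cut of the unfavored roles and organic items, and let $s_i$ be the threshold of the favored role. The numbers $s_i$ and $v_i$ are the largest maximizers of $\int_t^1(z_i-\eta)$ over $[0,1]$ and $[\theta_i,1]$ respectively. Thus $v_i\ge\max(s_i,\theta_i)$.

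The favored types in $(s_i,v_i]$ add $\theta_j\theta_k(v_i-s_i)p(v)/4$ to the exposure above the level. The inequality therefore reads
$$0\le H(v)-\Phi(v)<\sum_{i\in T}\int_{s_i}^{v_i}\Big(Y_i^--\tfrac14\theta_j\theta_k\,p(v)\Big).$$
This implies $p(v)<4\mu$, and then (8). The strict inequalities persist when zero advertiser coordinates are raised slightly. ∎

The integral $\Phi(v)$ is a sum over configurations in which each advertiser is above, below or out, with at most one out. A configuration weighs $\psi(N)$ times a product of individual weights $1-v_i$, $v_i$ or $\kappa_i$. The next claim allows any nonnegative individual weights, with positive weights for being below.

**Claim 2.** Suppose that $13K$ advertisers outside $T$ have above-to-below weight ratios at least those of all members of $T$. Suppose that $K+12$ advertisers outside $T$ satisfy the same condition for out-to-below ratios. Then the configurations with all of $T$ below carry at least half the weight.

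*Proof.* If the total weight is positive, normalize it to 1. In a configuration of positive weight, at most $K$ advertisers are not below. For $i\in T$, exchange her status with that of each of the $13K$ advertisers $j$. This gives
$$12K\Pr[i\text{ above}]\le\sum_j\Pr[i\text{ above},\,j\text{ below}]\le\sum_j\Pr[j\text{ above}]\le K.$$
Similarly $12\Pr[i\text{ out}]\le1$. A union bound completes the proof. ∎

**Choosing a triple.** Let $T_0$ minimize $H(v^{T_0})$, and put $u=v^{T_0}$. By (8), $\sum_{j\notin T_0}H_j(u)<\Phi(u)$.

Set aside $T_0$, the $20K$ advertisers with smallest $u_j$, and the $8K+12$ advertisers with largest $\kappa_j/u_j$. At least $120K+36$ advertisers remain. Let $T$ consist of the three with smallest $H_j(u)$. From now on, $G$, $\mu$ and $[\cdot]$ refer to $T$.

Claim 2 gives $\Phi(u)\le2[u]G(u)$. Since $\mu[u]\le H_T(u)\le3\Phi(u)/(120K+36)$,
$$G(u)\ge(20K+6)\mu.\tag{9}$$

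Put $v=v^T$ and $v'=v\vee u$. Let $r$ be the larger of 1 and the $7K$th largest ratio $v_j/u_j$ among advertisers outside $T$. Put $\gamma=\max(1,r^3/2)$. We show that $H(v)<H(u)$.

**An upper bound on $H(v)$.** In the sum for $\Phi(v)$, give each $i\in T$ the below weight $rv_i'$ and the above weight $(1-rv_i')^+$. The sum does not decrease. Fewer than $7K$ advertisers outside $T$ have $v_j>ru_j$, so those set aside still meet the conditions of Claim 2. Hence $\Phi(v)\le2r^3[v']G(v)$. By (8),
$$H(v)<(16K+3)\,\gamma\mu[v'].\tag{10}$$

**A lower bound on $H(u)$.** We first show that
$$G(v')-G(v)\ge\gamma\,\big(G(u)-G(v\wedge u)\big).\tag{11}$$
The left difference arises from the right one by raising, in both terms, the coordinates with $v_j>u_j$. Since $\psi$ is convex, each such increase can only enlarge the difference. This proves (11) when $r^3\le2$.

Otherwise, first raise $7K$ coordinates with $v_j\ge ru_j$ from $u_j$ to $\sqrt r\,u_j$. Their below weights grow by the factor $\sqrt r$. Their above weights fall by a factor of at most 2, because $u_j\le1/r$. Expand the difference over the statuses of these advertisers. All coefficients are nonnegative, and a nonzero term has at most $K-1$ of them above and at least $6K$ below. Each term is thus multiplied by at least $r^{3K}2^{1-K}\ge r^3$. The remaining increases prove (11).

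Finally, $H\ge\Phi$, together with (8), (9) and (11), gives
$$\begin{aligned}
H(u)&\ge H(v')-H(v)>\Phi(v')-\Phi(v)-3\mu[v']\\
&\ge[v']\big(G(v')-G(v)-3\mu\big)\ge(16K+3)\,\gamma\mu[v'].
\end{aligned}$$
With (10), this contradicts the choice of $T_0$. Some step therefore carries $y$, and Theorem 2 follows. ∎
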